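# Optional Stopping Costs One Generation: A DKW Inequality for Entropy Sequences That Choose Their Own Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy-based hallucination detectors are calibrated by pooling token entropies from generations of different lengths. The existing guarantee for the pooled CDF assumes that the length of a generation says nothing about its entropies. A language model, however, decides when to stop from what it has written. We ask how many of the pooled tokens still count when each length is an arbitrary stopping time. The answer is all of them except those in the longest generation. Suppose that independent stopped i.i.d. sequences contain $N$ tokens in total, the longest contains $T_{\max}$, and the pooled CDF has Kolmogorov–Smirnov error $D$. Then, for $z\ge2$,
$$\mathbb P\big(2(N-T_{\max})D^2\ge z\big)\le 400\,z\log z\;e^{-z}.$$
There is no iterated logarithm in $N$, and no cap or moment condition on the lengths. Subtracting a smaller multiple of $T_{\max}$ loses the exponent, even on the event that all lengths are equal. We also find the exact polynomial order of the tail: its worst case over all stopping rules is $z^{1/2+o(1)}e^{-z}$.

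## 1 Introduction

The token entropies of a Large Language Model (LLM) carry information about whether it is hallucinating. Villani et al. [1] turn this into a detector, the Calibrated Entropy Score (CES), which compares a new generation with a reference CDF. They estimate this CDF by pooling faithful generations, and justify the estimate with a random-length Dvoretzky–Kiefer–Wolfowitz (DKW) inequality.

That inequality assumes that the entropies are i.i.d. *given the length*. This excludes even an i.i.d. source that stops at its first low-entropy token. The standard remedy for data-dependent stopping is a time-uniform band [5], whose radius must grow by a factor of order $\sqrt{\log\log N}$. For a single stopped sequence, no constant inflation of the fixed-sample radius is enough.

In this work, we use a feature of calibration data that time-uniform bands ignore: each generation stops without seeing the others. A stopping rule exploits the law of the iterated logarithm by searching many time scales for a large fluctuation. Independent searches rarely end on the same scale, so a wide search usually leaves one generation far longer than the rest. The observed lengths therefore reveal how much correction is needed.

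**Contributions.**

- **A DKW inequality for stopped generations.** We give a finite-sample band with the classical exponent and the observable sample size $N-T_{\max}$.
- **Optimality of the correction.** The coefficient of $T_{\max}$ cannot be reduced, for any number of generations.
- **The exact order of the tail.** The worst case is $z^{1/2+o(1)}e^{-z}$. In particular, the constant prefactor of the classical inequality is impossible.
- **The bound of [1] under stopping.** Its length-dependent form fails. Its square root holds up to a constant, and no higher power does.

## 2 Background

**Notation.** We write $\|\cdot\|$ for the supremum norm, $\mathbb E[X;A]=\mathbb E[X\mathbf 1_A]$, and $\overline\Phi$ for the standard normal upper tail. Generation $i\in[L]$ has length $T_i$ and token entropies $h_i^{(1)},\dots,h_i^{(T_i)}$. With $F_0$ the reference CDF, put
$$N=\sum_iT_i,\qquad T_{\max}=\max_iT_i,\qquad \widehat F_0(x)=\frac1N\sum_{i}\sum_{t\le T_i}\mathbf 1\{h_i^{(t)}\le x\},\qquad D=\|\widehat F_0-F_0\|.$$

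**The random-length DKW inequality.** For i.i.d. generations whose entropies are i.i.d. from $F_0$ given the length, [1] proves
$$\mathbb P(D\ge\epsilon)\le2\big(\mathbb E e^{-2T_1\epsilon^2}\big)^L=2\,\mathbb Ee^{-2N\epsilon^2}.\tag{1}$$
The version of (1) conditional on the lengths gives $\mathbb P(2ND^2\ge z)\le2e^{-z}$.

**Classical inequalities.** Let $F_m$ be the empirical CDF of $m$ i.i.d. draws from $F_0$. For $u\ge0$,
$$\mathbb P\big(2m\|F_m-F_0\|^2>u\big)\le2\exp\big(-u-u^2/(9m)\big).\tag{2}$$
This is the DKW–Massart inequality [2, 3], with the second term due to Reeve [4, Corollary 2]. For $X\sim\mathrm{Bin}(m,p)$ and $0\le\epsilon\le1-p$, Chernoff's bound and [4, Lemma 8] give
$$\mathbb P\big(X\ge m(p+\epsilon)\big)\le\exp\Big(-\frac{m\epsilon^2}{2q(1-q)}\Big),\qquad q=p+\epsilon/3.\tag{3}$$

## 3 Methodology

**Stopped generations.** We keep the i.i.d. model of [1] for the entropy stream and let the length depend on it.

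**Assumption 1 (Independent stopping).** Generation $i$ has a filtration $(\mathcal F_{i,t})_{t\ge0}$ and an adapted sequence $(h_i^{(t)})_{t\ge1}$. Each $h_i^{(t)}$ has CDF $F_0$ and is independent of $\mathcal F_{i,t-1}$. The length $T_i\ge1$ is an almost surely finite stopping time. The $\sigma$-fields $\mathcal F_{1,\infty},\dots,\mathcal F_{L,\infty}$ are independent.

The stopping rules may be randomized, unknown, and different for different prompts. The assumption of [1] is the case in which $T_i$ is $\mathcal F_{i,0}$-measurable.

**Calibration.** The estimator is unchanged, and only the radius of the band is new.

> **Algorithm 1 (CDF calibration under stopping).**
> **Require:** faithful entropy sequences; a level $\delta\in(0,1)$.
> 1. Compute $\widehat F_0$, $N$ and $T_{\max}$.
> 2. Find $z\ge8$ with $400\,z\log z\,e^{-z}=\delta$.
> 3. **Return** $\widehat F_0\pm\epsilon$, where $\epsilon=\sqrt{z/(2(N-T_{\max}))}$.

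**Theorem 1 (Stopped DKW inequality).** *Under Assumption 1, for every $z\ge2$,*
$$\mathbb P\big(2(N-T_{\max})D^2\ge z\big)\le400\,z\log z\;e^{-z}.\tag{4}$$

The proof is in Appendix A. Algorithm 1 therefore covers $F_0$ with probability at least $1-\delta$. On that event, the perturbation bound of [1] puts every CES value within $\sqrt{2\epsilon}$ of its ideal value.

Independence between generations is essential. Suppose the first generation stops at a large fluctuation and the second copies its length. Then $N-T_{\max}=N/2$, and the statistic in (4) can be made arbitrarily large.

**Sharpness.** For $a\ge0$, define
$$\Pi_a(z)=\sup\ \mathbb P\big(2(N-aT_{\max})D^2\ge z\big),$$
where the supremum is over all $L$ and all models satisfying Assumption 1.

**Theorem 2 (Worst-case tail).**

*(a) If $a<1$, then $\Pi_a(z)=1$ for every $z$.*

*(b) If $a\ge1$, then $\Pi_a(z)=z^{1/2+o(1)}e^{-z}$ as $z\to\infty$.*

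This follows from the more detailed Theorems 3–5 in Appendices B and C. Part (a) needs only one generation. Theorem 3 shows that the correction is also needed for every $L\ge2$, even when the observed lengths are identical.

**A fixed error tolerance.** The next statement replaces (1). It is proved in Appendix A.

**Proposition 1.** *Under Assumption 1, $\mathbb P(D\ge\epsilon)\le5(\mathbb Ee^{-2N\epsilon^2})^{1/2}$ for all $\epsilon>0$. No power above $1/2$ is valid with any constant, even for i.i.d. generations.*

## 4 Numerical Comparison

The table evaluates 95% radii for $L=500$, $N=10^4$ and $T_{\max}=128$. In (4), $z=12.5$ suffices.

| Band | Valid under stopping | Radius | Value |
|---|---|---|---|
| Conditional DKW [1] | no | $1.36/\sqrt N$ | 0.0136 |
| Time-uniform [5], started at time $L$ | yes | $0.85\sqrt{(\log\log(eN/L)+8.12)/N}$ | 0.0262 |
| Theorem 1 | yes | $2.5/\sqrt{N-T_{\max}}$ | 0.0252 |

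The gain is small at this size, and a band tuned to a known length cap can be narrower. The constant 2.5, however, stays the same however long the generations are.

## 5 Related Work

**DKW inequalities.** The closest result is (1). Jerison [7] pools the tours of a regenerative Markov chain. That result allows dependence within a tour, but needs an exponential tail bound on its length. Howard and Ramdas [5] give a time-uniform band at the iterated-logarithm rate and show that this rate is necessary for such bands. Hultberg et al. [8] give time-uniform bands for dependent streams.

**Random sample sizes.** Anscombe's theorem [9] recovers fixed-sample limits when the sample size is asymptotically deterministic. Self-normalized bounds [10, 11] handle general stopping times at a price that depends on the range or scale of the sample size. Shin et al. [6] show that the normalized risk of a stopped mean is unbounded. They bound it after an iterated-logarithm discount, and bound the unnormalized risk through the law of the sample size. Dependence between studies in meta-analysis is treated in [12], and the sample cost of purely local stopping in [13]. To our knowledge, no earlier bound uses independence between stopping rules to remove the iterated logarithm.

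**Borrowed techniques.** Peeling over geometric windows is standard [5, 11]. Lemma 2 combines the reverse submartingale used in [14] with a hinge-function argument due to Kemperman (see [15]). The use of Laplace transforms to compare a sum with its largest term goes back to Darling [16]. The change of measure in Theorem 4 is in the spirit of Siegmund and Yakir [17].

## 6 Conclusion

When independent generations choose their own lengths, the DKW exponent survives once the longest generation is removed from the token count. The remaining worst-case cost is a factor $z^{1/2+o(1)}$ in probability. With Hoeffding's inequality in place of (2), the proof of Theorem 1 also covers the pooled mean of independently stopped trials with i.i.d. outcomes in $[0,1]$.

**Limitations.** The entropy stream is still idealized as i.i.d., and the assumption concerns the generations that remain after oracle filtering. The number $L$ is fixed in advance. We prove optimality of the coefficient of $T_{\max}$, and do not claim that $N-T_{\max}$ is best for every uneven profile of lengths. The constant 400 is not optimized, and the $z^{o(1)}$ factor is undetermined. We ran no experiments with language models.

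## A Theory for Calibration

Throughout the appendices,
$$\kappa=N/T_{\max},\qquad Z=2ND^2,\qquad B=\{Z(1-1/\kappa)\ge z\},\qquad\psi(s)=-\log\mathbb Ee^{-sN}.$$
Thus $B$ is the event in (4). The function $\psi$ is smooth, increasing and concave on $(0,\infty)$, with $\psi(0+)=0$.

We first control the deviation while $N$ stays in one window.

**Lemma 1.** *List the observed entropies generation by generation, and continue with the unobserved part of the last stream. The resulting sequence $Y_1,Y_2,\dots$ is i.i.d. from $F_0$.*

*Proof.* Consider the event that position $r$ is filled by $h_i^{(t)}$. This event, and the values $Y_1,\dots,Y_{r-1}$ on it, are determined by the earlier generations and $\mathcal F_{i,t-1}$. The variable $h_i^{(t)}$ is independent of these. Sum over $(i,t)$. ∎

Put $S_m(x)=\sum_{r\le m}(\mathbf 1\{Y_r\le x\}-F_0(x))$, so that $D=\|S_N\|/N$.

**Lemma 2.** *For real $n,y>0$, each of $\max_{m\le n}2\|S_m\|^2/n$ and $\sup_{m\ge n}2n\|S_m\|^2/m^2$ is at least $y$ with probability at most $2e^{1-y}$.*

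*Proof.* We may assume $y\ge1$. We may also take $n$ to be an integer, rounding down in the first case and up in the second. By Jensen's inequality, $\|S_m\|$ is a submartingale and $\|S_m\|/m$ is a reverse submartingale. Doob's inequality and (2) bound both probabilities by
$$\mathbb E\big(2\|S_n\|^2/n-y+1\big)_+\le\int_{y-1}^\infty2e^{-u}\,du=2e^{1-y}.\qquad∎$$

The second bound gives, for $\eta>0$,
$$\mathbb P(Z\ge y,\ n\le N<ne^\eta)\le2e\exp(-ye^{-\eta}).\tag{5}$$
Splitting $[n,en)$ into $\lceil y\rceil$ such windows gives
$$\mathbb P(Z\ge y,\ n\le N<en)\le2e^2\lceil y\rceil e^{-y}.\tag{6}$$

The next lemma is where independence enters. It says that a sum with no dominant term is confined to few scales.

**Lemma 3 (Scale lemma).** *Let $\eta>0$, $K\ge2$ and $I_j=[e^{j\eta},e^{(j+1)\eta})$ for $j\ge0$. There are weights $w_j\ge0$ such that*
$$\sum_jw_j\le\frac{3\exp(e^\eta-\eta)}{\eta}(1+\log K),\qquad \mathbb P(N\in I_j,\ \kappa\ge x)\le e\,w_j^{\,x}\quad\text{for all real }x\in[1,K-1].$$

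*Proof.* Let $\pi_k=N^{-k}\sum T_{i_1}\cdots T_{i_k}$, summed over ordered tuples of distinct indices. This is the chance that $k$ tokens drawn with replacement come from distinct generations. Define
$$w_j=3\max_{k\in\mathbb N,\ 1\le k\le K}\mathbb E[\pi_k;N\in I_j]^{1/k}.$$

*The sum of the weights.* Let $\psi_i(s)=-\log\mathbb Ee^{-sT_i}$. By independence, $\psi=\sum_i\psi_i$ and
$$\mathbb E[\pi_kN^ke^{-sN}]=e^{-\psi(s)}\sum\psi_{i_1}'(s)\cdots\psi_{i_k}'(s)\le e^{-\psi(s)}\psi'(s)^k.$$
Set $s=k\sigma$ and $f(k,\sigma)=\psi'(k\sigma)e^{-\psi(k\sigma)/k}$. The last display becomes
$$\mathbb E\big[\pi_k(\sigma Ne^{-\sigma N})^k\big]\le\big(\sigma f(k,\sigma)\big)^k.$$
If $N$ and $1/\sigma$ both lie in $I_j$, then $\sigma Ne^{-\sigma N}\ge\exp(\eta-e^\eta)$. Hence $w_j\le3\exp(e^\eta-\eta)\,\sigma\max_kf(k,\sigma)$ whenever $1/\sigma\in I_j$. Integrating against $d\sigma/\sigma$ and summing over $j$,
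$$\eta\sum_jw_j\le3\exp(e^\eta-\eta)\int_0^\infty\max_{1\le k\le K}f(k,\sigma)\,d\sigma.$$
Now treat $k$ as real. Since $\psi''\le0\le\psi'$, we have $\partial_kf\le f\,\psi(k\sigma)/k^2$. Therefore
$$\max_{1\le k\le K}f(k,\sigma)\le f(1,\sigma)+\int_1^Kf(k,\sigma)\frac{\psi(k\sigma)}{k^2}\,dk.$$
Substituting $u=\psi(k\sigma)/k$, the right side has $\sigma$-integral at most
$$\int_0^\infty e^{-u}du+\int_1^K\frac{dk}k\int_0^\infty ue^{-u}du=1+\log K.$$

*The probability bound.* If $w_j\ge1$ the bound is trivial. If $w_j=0$, then $\mathbb P(N\in I_j)=0$ because $\pi_1=1$. Otherwise write $w_j=e^{-b}$ and $x=k+r$, with $k$ an integer and $0\le r<1$.

After $i$ distinct generations have been drawn, the next is new with probability at least $1-i/\kappa$. So on $\{\kappa\ge x\}$,
$$\pi_k\ge k!/k^k\ge e^{1-k}\ge3^{-k},\qquad\pi_{k+1}\ge\frac{e^{1-k}r}{k+1}\ge r\,3^{-k-1}.$$
The last step uses $e^2(3/e)^{k+1}\ge e^3\log(3/e)(k+1)\ge k+1$. By Markov's inequality, the probability is at most $\min(w_j^k,\,w_j^{k+1}/r)$.

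If $br\le1$, the first term is at most $ew_j^x$. If $br>1$, the second is $w_j^xe^{-b(1-r)}/r\le w_j^xe^{1-1/r}/r\le w_j^x$. ∎

**Proof of Theorem 1.** The bound exceeds 1 for $2\le z\le8$, so let $z\ge8$. Apply Lemma 3 with $\eta=1/z$ and $K=3z$, and note that $ze^{-\eta}\ge z-1$. We claim that
$$\mathbb P(B,\ N\in I_j)\le3e^2w_je^{-z}.$$

This is clear if $w_j=0$. If $w_j\ge2/3$, it follows from (5) with $y=z$.

Otherwise let $b=\log(1/w_j)>0.4$, and put
$$y=z+e^\eta b,\qquad x=1+ze^{-\eta}/b\le K-1.$$
Since $y(1-1/x)=z$, the event $B$ forces $Z\ge y$ or $\kappa\ge x$. Within the window, (5) bounds the first possibility by $2e^2w_je^{-z}$. Lemma 3 bounds the second by $ew_j\exp(-ze^{-\eta})\le e^2w_je^{-z}$. This proves the claim.

For $z\ge8$ we have $e^\eta-\eta\le1.01$ and $1+\log3z\le2.02\log z$. Summing over $j$,
$$\mathbb P(B)\le9e^{3.01}\cdot2.02\,z\log z\,e^{-z}\le400\,z\log z\,e^{-z}.\qquad∎$$

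**Proof of Proposition 1.** Let $\phi=\mathbb Ee^{-2N\epsilon^2}$ and split according to whether $N<n$. Markov's inequality and Lemma 2 give
$$\mathbb P(D\ge\epsilon)\le e^{2n\epsilon^2}\phi+2e\,e^{-2n\epsilon^2}.$$
The minimum over $n>0$ is $2\sqrt{2e\phi}\le5\sqrt\phi$.

For sharpness, take $F_0$ uniform. Stop each generation when its entries below $1/2$ first outnumber those above. Then $N$ is the first time the simple random walk $2S_m(1/2)$ reaches $L$, and $D\ge L/(2N)$. Fix $\epsilon<1/2$ and let $n=\lfloor L/(2\epsilon)\rfloor$. Cramér's theorem gives, as $L\to\infty$,
$$\mathbb P(D\ge\epsilon)\ge\mathbb P(2S_n(1/2)\ge L)=e^{-LJ(\epsilon)+o(L)},$$
where $J(\epsilon)\sim\epsilon$ as $\epsilon\to0$. On the other hand, $\mathbb Es^{T_1}=(1-\sqrt{1-s^2})/s$, so $-L^{-1}\log\phi\sim2\epsilon$. Any power above $1/2$ therefore fails for small $\epsilon$ and large $L$. For fixed $\epsilon$ and $L$, the failure persists if the lengths are capped at a large enough value. ∎

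## B Theory for Worst-Case Stopping Rules

In this section $F_0$ is uniform on $[0,1]$.

### B.1 The longest generation must be subtracted

**Theorem 3.** *Let $z>0$. If $a<1$, then $\Pi_a(z)=1$. For every $L\ge2$ and $a\in[0,1]$, some bounded stopping rule, common to all generations, satisfies*
$$\mathbb P\big(T_1=\dots=T_L,\ 2(N-aT_{\max})D^2\ge z\big)\ge\frac1{2L}\,\overline\Phi\Big(\sqrt{\tfrac{2z}{L-a}}\Big)^{L-1}.$$

The right side is $\exp\big(-\frac{L-1}{L-a}z-O_L(\log z)\big)$, so a tail of $e^{-z+o(z)}$ requires $a\ge1$.

*Proof.* For the first claim, take $L=1$ and stop when $2(1-a)\|S_m\|^2/m\ge z$. This time is finite by the law of the iterated logarithm.

For the second, let $u^2=2z/(L-a)$ and $p=\overline\Phi(u)$. Inspect each generation at times $m=R,R^2,\dots,R^J$. Stop at the first inspection where more than $m/2+u\sqrt m/2$ entries lie below $1/2$, or at $R^J$ if there is none.

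As $R\to\infty$, the standardized counts converge to $J$ independent standard normals. The probability that all generations first succeed at the same inspection thus tends to $\sum_{j\le J}(p(1-p)^{j-1})^L$. As $J\to\infty$, this tends to
$$\frac{p^L}{1-(1-p)^L}\ge\frac{p^{L-1}}L.$$
If all succeed at time $m$, then $D\ge u/(2\sqrt m)$ and $N-aT_{\max}=(L-a)m$, so the event in the theorem occurs. ∎

### B.2 The prefactor must grow

The idea is to choose a rule under which many different alternatives have nearly the same relative entropy from the null.

**Theorem 4.** *Fix $a\ge1$ and an integer $d\ge2$. There is $c>0$ such that, for all large $z$,*
$$\Pi_a(z)\ge c\,z^{1/2-1/(2d)}(\log z)^{-3}e^{-z}.$$
*The bound is achieved by i.i.d. generations whose lengths take only two values, $m$ and $3m$.*

*Proof.* Constants here may depend on $a$ and $d$. Let $G$ be standard normal.

*The rule.* The Hermite polynomials $\mathrm{He}_q$ are linearly independent. So there are bounded continuous functions $\chi_1,\dots,\chi_{d-1}$ with $\mathbb E[\chi_r(G)\mathrm{He}_q(G)]=\mathbf 1\{q=r\}$ for $0\le q<d$. Put
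$$\chi(v)=\frac12+\sum_{r=1}^{d-1}(-1)^r(r+1)!\,\theta_0^{-r}\chi_r(v-\theta_0),$$
with $\theta_0$ so large that $1/4\le\chi\le3/4$. The $q$-th derivative of $u\mapsto\mathbb E\chi_r(u+G)$ at 0 is $\mathbb E[\chi_r(G)\mathrm{He}_q(G)]$. Taylor's theorem therefore gives
$$\frac{\theta^2}2\big(1+2\,\mathbb E\chi(\theta+G)\big)=\theta_0^2+O(|\theta-\theta_0|^d).\tag{7}$$

Each generation produces $m$ entries and computes the standardized count $v$ of those below $1/2$. With probability $\chi(v)$ it produces $2m$ more. Take $L=\lceil z/\theta_0^2+4+3a\rceil$.

*The Gaussian limit.* Let $m\to\infty$ with $L$ fixed. The normalized empirical processes of the blocks of $m$ entries converge, at finitely many points, to independent Brownian bridges $\beta_{i,r}$. Generation $i$ uses $\tau_i\in\{1,3\}$ blocks. Put
$$\mathcal N=\sum_i\tau_i,\qquad\mathcal S(x)=\sum_i\sum_{r\le\tau_i}\beta_{i,r}(x).$$
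Let $\Omega$ be a grid of pairs $\omega=(x,\theta)$, where

- $x\in[\frac12,\frac12+L^{-1/2}]$ has spacing $(\log L)^2/L$;
- $\theta\in[\theta_0,\theta_0+L^{-1/(2d)}]$ has spacing $(\log L)/\sqrt L$.

Then $|\Omega|\asymp L^{1-1/(2d)}(\log L)^{-3}$. Define probability measures $dQ_\omega=e^{\lambda_\omega}d\mathbb P$, where
$$\lambda_\omega=\frac{\theta\,\mathcal S(x)}{\sqrt{x(1-x)}}-\frac{\theta^2\mathcal N}2.$$

*One alternative.* Under $Q_\omega$ the generations are i.i.d., and $2\beta_{i,1}(1/2)$ is normal with variance 1 and mean $\theta\sqrt{(1-x)/x}=\theta+O(L^{-1/2})$. Each block used contributes $\theta^2/2$ to the mean of $\lambda_\omega$. By (7), this mean is $L\theta_0^2+O(\sqrt L)$, uniformly on $\Omega$.

The $L$ summands of $\lambda_\omega$ have bounded third moments. Their variances are bounded below because $\chi\ge1/4$. The Berry–Esseen theorem then gives a constant $A$ such that, for large $L$,
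$$Q_\omega\big(L\theta_0^2<\lambda_\omega<L\theta_0^2+A\big)\ge2/\sqrt L.$$

*Separating the alternatives.* Let $\omega'=(x',\theta')\ne\omega$. The one-block log-likelihood ratios of $\omega$ and $\omega'$ differ by a Gaussian of variance
$$V=(\theta-\theta')^2+2\theta\theta'\big(1-\mathrm{corr}(\beta(x),\beta(x'))\big)\ge c(\log L)^2/L.$$
Each block multiplies $e^{(\lambda_\omega+\lambda_{\omega'})/2}$ by a factor with conditional mean $e^{-V/8}$, and at least $L$ blocks are used. Thus
$$Q_\omega(\lambda_{\omega'}\ge\lambda_\omega)\le\mathbb Ee^{(\lambda_\omega+\lambda_{\omega'})/2}\le e^{-LV/8}\le e^{-c(\log L)^2}.$$
Let $A_\omega$ be the event that $\lambda_\omega$ lies in the interval above and exceeds every other $\lambda_{\omega'}$. These events are disjoint, and $Q_\omega(A_\omega)\ge1/\sqrt L$ for large $L$. Hence
$$\mathbb P\Big(\bigcup_\omega A_\omega\Big)\ge e^{-L\theta_0^2-A}\,\frac{|\Omega|}{\sqrt L}\ge c\,z^{1/2-1/(2d)}(\log z)^{-3}e^{-z}.$$

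*Returning to finite $m$.* Maximizing over $\theta$ gives $\lambda_\omega\le\mathcal S(x)^2/(2x(1-x)\mathcal N)$. Also $4x(1-x)\ge1-4/L$. So on $A_\omega$,
$$(1-3a/L)\,\frac{2\mathcal S(x)^2}{\mathcal N}>(L-4-3a)\theta_0^2\ge z.$$
Since $T_{\max}/N\le3/L$, the portmanteau theorem proves the claim for large $m$. ∎

## C Theory for the Sharp Prefactor

Let $z$ be large and $\ell=\log z$. The letters $C,c$ denote positive absolute constants that may change from line to line.

We may take $F_0$ uniform. Indeed, write each entropy as $F_0^{-1}(U)$ by the randomized probability transform, and add the auxiliary randomness to the filtration. Passing to the variables $U$ can only increase $D$.

In Sections C.1 and C.2 we fix
$$n\ge z^2/\ell^2,\qquad0\le b<2z,\qquad y=z+b,\qquad\rho=\sqrt{n/z}\ge\sqrt z/\ell.$$
In Section C.3, $e^{-b}$ will be the weight of the window $[n,en)$.

### C.1 Reduction to one threshold

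Let $\mathcal G$ be the set of multiples of $\Delta=1/(z\ell^4)$ within $2\ell^2/\sqrt z$ of $1/2$. Then $|\mathcal G|\le C\ell^6\sqrt z$.

**Lemma 4.** *Outside an event of probability $e^{-y}$, every $m\in[n,en)$ with $2\|S_m\|^2/m\ge y-1$ has some $p\in\mathcal G$ with $2S_m(p)^2/m\ge y-C$.*

*Proof.* Let $\delta=\lceil z\rceil^{-30}$. Form a net of thresholds with spacing $\delta$, and of times in $[n,en)$ with spacing $\lceil\delta n\rceil$, starting at $\lceil n\rceil$. It has at most $z^C$ points. Let $m'$ be the last net time not exceeding $m$. Outside probability $z^Ce^{-z^2}$, we claim that for all $m$,
$$\|S_m-S_{m'}\|\le\rho,\qquad\|S_{m'}\|\le\max_{x\text{ in the net}}|S_{m'}(x)|+\rho.\tag{8}$$

If $n\le z^{20}$, then $m=m'$ and $m\delta\le1$, so (8) follows from monotonicity of CDFs.

If $n>z^{20}$, the first part follows from Lemma 2, since $\rho^2/(\delta n)\ge z^{29}$. For the second, note that $\rho\ge z^9$. By Bernstein's inequality, a cell of the net holds at most $m'\delta+\rho$ observations, outside probability $e^{-z^2}$. Given that count, apply (2) inside the cell. It keeps $S_{m'}$ within $\rho$ of its linear interpolation, outside probability $2\exp(-2\rho^2/(m'\delta+\rho))\le e^{-z^2}$. This proves (8).

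Now fix a net point $(m,x)$ and a sign. Put $u=\sqrt{(y-1)m/2}-2\rho$, so that $2u^2/m\ge y-C$ and $u/m\le C\ell/\sqrt z$.

If $|x-1/2|\ge\ell^2/\sqrt z$, then (3) gives
$$\mathbb P(\pm S_m(x)\ge u)\le Ce^{-y-c\ell^4}.$$

Otherwise let $p\in\mathcal G$ be nearest to $x$. Let $X$ and $V$ be the one-step increments of $\pm S_m(x)$ and $\pm(S_m(x)-S_m(p))$. Take $\theta=4u/m$ and $\gamma=\ell^2/\rho$, so that $\theta\le\gamma\le1$. Since $\mathbb EV=0$, $|V|\le1$ and $\mathbb E|V|\le2\Delta$,
$$\mathbb Ee^{\theta X+\gamma V}=\mathbb Ee^{\theta X}+\mathbb E(e^{\gamma V}-1)+\mathbb E(e^{\theta X}-1)(e^{\gamma V}-1)\le\exp(\theta^2/8+C\gamma^2\Delta).$$
As $m\gamma^2\Delta\le e$, Chernoff's bound gives
$$\mathbb P\big(\pm S_m(x)\ge u,\ \pm(S_m(x)-S_m(p))\ge\rho\big)\le Ce^{-y-\ell^2}.$$

Exclude both kinds of event at all net points. Together with (8), this shows that each $m$ in the statement has some $p\in\mathcal G$ with $|S_m(p)|\ge\sqrt{(y-1)m/2}-4\rho$. Squaring finishes the proof. ∎

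### C.2 Anti-concentration after tilting

Fix $p\in\mathcal G$ and consider upward deviations of $S=S_N(p)$. Downward deviations are handled by complementing the indicators. Cap all lengths at $M=\lceil3n\rceil$, which does not affect events on which $N<en$.

Let $\varphi$ be the log moment generating function of a centred Bernoulli$(p)$ variable. Let $Q_\theta$ exponentially tilt the first $M$ indicators of every stream by $\theta$. Under $Q_\theta$, the generations remain independent and the indicators remain i.i.d. The log-likelihood ratio of the stopped data is
$$\lambda_\theta=\theta S-\varphi(\theta)N.$$

Let $\Theta$ be the set of multiples of $n^{-1/2}$ in $[1/\rho,6/\rho]$, so $|\Theta|\le C\sqrt z$. For $0\le\theta\le6/\rho$, the tilted success probability is $1/2+O(\ell^2/\sqrt z)$. Hence
$$1/4-C\ell^4/z\le\varphi''(\theta)\le1/4.\tag{9}$$
Define
$$A_\theta=\Big\{n\le N<en,\ \ |\lambda_\theta-y|\le\ell^5,\ \ \kappa\ge\frac{y-1}{b+\ell}\Big\}.$$
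On this event, $T_{\max}\le3(b+\ell)\rho^2$.

We will also use the following consequence of Hoeffding's maximal inequality, applied on $O(z^2)$ overlapping blocks. Fix $r\ge n/z^2$. With $Q_\theta$-probability at least $1-1/z$, every run of at most $r$ consecutive terms among the first $M$ concatenated terms contributes, in absolute value,
$$\text{at most }\ell\sqrt r+\theta r\text{ to }S,\qquad\text{and at most }C(\ell\sqrt r/\rho+r/\rho^2)\text{ to }\lambda_\theta.\tag{10}$$

The trivial bound on $\sum_\theta Q_\theta(A_\theta)$ is $C\sqrt z$. The next two lemmas reduce it to a power of $\ell$.

**Lemma 5 (Windows of large weight).** *If $b\le\ell^{16}$, then $\sum_{\theta\in\Theta}Q_\theta(A_\theta)\le\ell^C$.*

*Proof.* Let $H=\ell^{17}$. Stop a generation early if its length reaches $H\rho^2$ or its centred sum reaches $H\rho$ in absolute value. This modification does not depend on $\theta$. By (10) with $r=3(b+\ell)\rho^2$, it changes nothing on $A_\theta$, outside probability $1/z$. So it suffices to sum $Q_\theta(N\ge n,\ |\lambda_\theta-y|\le\ell^5)$ for the modified rules.

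Each generation now contributes at most $CH$ to $\lambda_\theta$, and at most $CH\rho|\theta-\theta'|$ to $\lambda_\theta-\lambda_{\theta'}$, in absolute value. Split $\Theta$ into at most $CH$ blocks of diameter at most $1/(H\rho)$. Within a block, the laws of any one stopped generation have density ratio in $[c,C]$. Variances of sums over generations therefore agree up to a constant factor within a block.

If $\mathbb E_\theta N<n/2$, then $\mathrm{Var}_\theta N\le H\rho^2n$, and Chebyshev's inequality gives $Q_\theta(N\ge n)\le4H/z$. These values of $\theta$ contribute $o(1)$ in total, so discard them.

For the remaining values, let $s(\theta)$ be the standard deviation of $\lambda_\theta$ under $Q_\theta$. Put $g(\theta)=\varphi(\theta)/\theta$. Then $\lambda_\theta/\theta=S-g(\theta)N$, and $g'\ge1/9$ by (9). Subtracting this identity at two points $\theta\ne\theta'$ of one block gives
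$$|\theta-\theta'|\,\mathrm{sd}_\theta(N)\le C\rho\,\big(s(\theta)+s(\theta')\big).$$
Wald's second identity gives $\mathrm{Var}_\theta(S-\varphi'(\theta)N)=\varphi''(\theta)\mathbb E_\theta N\ge n/10$. Since $|\varphi'(\theta)-g(\theta)|\le C/\rho$,
$$c\sqrt n\le\rho\,s(\theta)+\frac C\rho\,\mathrm{sd}_\theta(N)\le C\,\frac{s(\theta)+s(\theta')}{|\theta-\theta'|}.$$

Choose $\theta'$ to minimize $s$ among the remaining points of the block. A point $j$ grid steps away then has $s(\theta)\ge cj$. The Berry–Esseen theorem, for summands bounded by $CH$, gives
$$Q_\theta(|\lambda_\theta-y|\le\ell^5)\le CH/j.$$
Each block thus contributes at most $1+CH\ell$, and the total is at most $CH^2\ell$. ∎

**Lemma 6 (Windows of small weight).** *Suppose that $b>\ell^{16}$ and*
$$\sum_i\mathbb E[T_i;T_i<en]\le25\,nz\,e^{-b}.\tag{11}$$
*Then $Q_\theta(A_\theta)\le C\ell^8/\sqrt z$ for every $\theta\in\Theta$.*

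*Proof.* Let $\lambda_i(m)$ be the log-likelihood ratio of the first $m$ terms of stream $i$. Put $t_0=\lfloor n/z^2\rfloor$, and call a generation *long* if $T_i>t_0$. On $A_\theta$, outside $Q_\theta$-probability $C/z$, the following three statements hold.

1. The generations with $\lambda_i(T_i)\le b-4\ell$ have total length at most $n/z^2$. Indeed, change of measure and (11) give $\sum_i\mathbb E_\theta[T_i;\,T_i<en,\ \lambda_i(T_i)\le b-4\ell]\le25n/z^3$, and Markov's inequality applies.
2. $|\lambda_i(T_i\wedge t_0)|\le1$ for all $i$. This is (10) with $r=n/z^2$.
3. $\sum_i\lambda_i(T_i\wedge t_0)\ge-\ell$. This holds because $\mathbb E_\theta\exp(-\sum_i\lambda_i(T_i\wedge t_0))=1$.

*Most long generations nearly tie.* Let $k$ be the number of long generations. For each, put $\xi_i=\lambda_i(T_i)-\lambda_i(t_0)$. By statements 1 and 2, every long generation has $\xi_i\ge b-5\ell$, and the other generations have total length at most $n/z^2$. Using statement 3 as well,
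$$\sum_{\text{long}}\xi_i\le y+2\ell^5,\qquad\sum_{\text{long}}\frac{T_i}{T_{\max}}\ge\kappa(1-z^{-2})\ge\frac{y-2}{b+\ell}.$$
It follows that $\max\{2,z/(2b)\}\le k\le4z/b$, and hence $T_{\max}\ge n/(2k)\ge b\rho^2/8$. Combining the two inequalities,
$$\sum_{\text{long}}\Big[(\xi_i-b+5\ell)+(b+\ell)\Big(1-\frac{T_i}{T_{\max}}\Big)\Big]\le2\ell^5+6k\ell+2\le2k\ell^5.$$
Both terms in each bracket are nonnegative, so at most $2k/\ell$ brackets exceed $\ell^6$. Setting aside one longest generation, at least $d=\lceil(k-1)/2\rceil$ other long generations therefore satisfy
$$|\xi_i-b|\le\ell^6,\qquad T_{\max}-3\ell^6\rho^2\le T_i\le T_{\max}.\tag{12}$$

*Such ties are unlikely.* Condition on all the $\mathcal F_{i,t_0}$, which determines the long generations. Choose one of them as the longest, and condition on its length $\tau\in[b\rho^2/8,en)$.

For another long generation, (12) requires $|\lambda_i(m)-\lambda_i(t_0)-b|\le\ell^6$ at some $m\in[\tau-3\ell^6\rho^2,\tau]$. These events are conditionally independent. By Hoeffding's maximal inequality, $\lambda_i$ moves by at most $\ell^7$ over this interval, outside probability $1/z$.

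At the start of the interval, $\lambda_i(m)-\lambda_i(t_0)$ is a constant plus $\theta$ times a binomial variable with at least $cb\rho^2$ trials. Its atoms have mass at most $C/(\rho\sqrt b)$ and spacing $\theta\ge1/\rho$. Each event therefore has probability at most $q=C\ell^7/\sqrt b$.

Since $k\le3d$, a union bound over the longest generation and the $d$ others gives at most $k2^kq^d\le(64q)^d$. For large $z$ we have $64q\le1/e$. If $k\ge3\ell$, the bound is at most $1/z$. If $k<3\ell$, then $b\ge z/(6\ell)$, and the bound is at most $64q\le C\ell^8/\sqrt z$. ∎

### C.3 Summing over windows

**Theorem 5.** *For all large $z$ and all $a\ge1$, $\Pi_a(z)\le(\log z)^C\sqrt z\,e^{-z}$.*

*Proof.* It suffices to bound $\mathbb P(B)$. Use the windows $I_j=[n,en)$ with $n=e^j$. Take $w_j$ from Lemma 3 with $\eta=1$ and $K=3z$. Put
$$v_j=\frac{\min\{\psi(1/n),2z\}-\min\{\psi(1/(en)),2z\}}z,\qquad e^{-b_j}=\min\{1,w_j+v_j\}.$$
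The $v_j$ telescope, so $\sum_je^{-b_j}\le C\ell$.

The windows with $\psi(1/(en))\ge z$ form an initial segment. Their total probability is at most $e^{1-z}$, because $\mathbb P(N<en)\le e\,\mathbb Ee^{-N/(en)}$. Windows with $b_j=\infty$ have probability zero. For any other window, write $b=b_j$ and $y=z+b$. It suffices to prove
$$\mathbb P(B,\ N\in I_j)\le\ell^C\sqrt z\,e^{-y}.\tag{13}$$

*The case $b\ge2z$.* The event $B$ forces $Z\ge y+\log y$ or $\kappa\ge x$, where $x=1+z/(b+\log y)$. By (6), the first possibility costs $Ce^{-y}$. For the second, $bx\ge y-z\log(z+b)/b\ge y-\frac12\log3z$, so Lemma 3 bounds it by $e\sqrt{3z}\,e^{-y}$.

*The case $b<2z$.* Discard $\{Z>y+\ell\}$ using (6). If $b\ge1$, also discard $\{\kappa\ge1+z/b\}$ using Lemma 3. Together these cost $Ce^{-y}$.

On what remains of $B$, we have $Z\ge z\kappa/(\kappa-1)\ge y-1$ and $Z/\kappa\le Z-z\le b+\ell$. Thus
$$y-1\le Z\le y+\ell,\qquad\kappa\ge\frac{y-1}{b+\ell}.\tag{14}$$

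If $n<z^2/\ell^2$, sum (2) with $u=y-2$ over $m<en$. This bounds the remaining probability by $Cz^2e^{-y-c\ell^2}\le e^{-y}$.

So assume $n\ge z^2/\ell^2$. By Lemma 4, at a further cost $e^{-y}$, there are $p\in\mathcal G$ and a sign for which $S=\pm S_N(p)$ is positive and $y-C\le2S^2/N\le y+\ell$. Then $4S/N$ lies within $n^{-1/2}$ of some $\theta\in\Theta$, and
$$\lambda_\theta=\frac{2S^2}N-\frac N8\Big(\theta-\frac{4S}N\Big)^2+N\Big(\frac{\theta^2}8-\varphi(\theta)\Big).$$
By (9), the last term lies in $[0,C\ell^4]$. Together with (14), this shows that $A_\theta$ occurs and $\lambda_\theta\ge y-C$. Changing measure, each choice of $p$ and sign contributes at most
$$Ce^{-y}\sum_{\theta\in\Theta}Q_\theta(A_\theta).$$

It remains to check (11) when $b>\ell^{16}$. In that case $v_j\le e^{-b}<1$ and $\psi(1/(en))<z$, so neither truncation in $v_j$ is active. By concavity,
$$(1-1/e)\,\psi'(1/n)/n\le\psi(1/n)-\psi(1/(en))\le ze^{-b}.$$
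Also,
$$\psi'(1/n)\ge\sum_i\mathbb E[T_ie^{-T_i/n}]\ge e^{-e}\sum_i\mathbb E[T_i;T_i<en].$$
Since $e^e/(1-1/e)<25$, (11) holds.

Lemmas 5 and 6 now give $\sum_\theta Q_\theta(A_\theta)\le\ell^C$ for every $b<2z$. Summing over the $2|\mathcal G|\le C\ell^6\sqrt z$ choices of threshold and sign proves (13). ∎
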